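\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{listings}
\usepackage{hyperref}

\newcommand{\angl}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{{[\![ #1 ]\!]}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\NEXP}{\textsf{NEXP}}
\newcommand{\pow}{\mathsf{pow}}

\begin{document}
\title{Precise Interval Analysis with Division and Powers:
NEXP-Complete or Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Precise Interval Analysis with Division and Powers}
\institute{}
\maketitle

\begin{abstract}
Least solutions of interval equations over the unbounded integers can be
computed without widening, as long as the program only adds, subtracts and
multiplies. With further operators, \emph{max}-policy iteration still
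terminates, but may miss the least solution.
Here, we show that least solutions remain computable in the presence of integer
division. Deciding whether a variable is bounded in the least solution then is
\NEXP-complete.
When the operator $\floor{x^\alpha}$ is added for one fixed rational $\alpha>0$,
we obtain a dichotomy: boundedness is undecidable for
$\alpha\in\{\frac12,\frac13,\frac14,\ldots\}$, and \NEXP-complete for every
other $\alpha$, such as $\frac23$.
In the undecidable cases, optimality of a solution admits no sound and complete
format of witnesses.

We also show that with $2^x$ in place of $\floor{x^\alpha}$, least solutions are
computable, but not in elementary time, and that the four basic operations alone
make boundedness undecidable once exact real arithmetic is combined with
rounding to integers.

\keywords{interval analysis \and least solutions \and decidability \and
certificates}
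\end{abstract}

\section{Introduction}\label{sec:intro}

Interval analysis \cite{CC77} translates a program into a system of equations
over intervals. The best invariant that the analysis can deliver is the
\emph{least} solution of that system. Value iteration need not reach it in
finitely many steps. Analyzers therefore widen, i.e., they guess at some point
that a growing bound will grow forever.

Over the integers, this guess is unnecessary for programs that only add,
subtract and multiply. Least solutions then can be computed by acceleration if
guards compare with constants \cite{SW05,LS07}, and by \emph{max}-policy
iteration in general \cite{GS07}. Division is not covered by these results.
Monniaux and Seidl \cite{MS26} recently showed that \emph{max}-policy iteration
combined with descending value iteration (\textbf{Max+Val}) terminates over the
integers for \emph{any} monotonic operators, with integer division as their
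leading example. The outcome is always a solution. They prove it to be the least
one under a concavity assumption, which division may violate.
This leaves open for which operators the least solution can be computed at all,
by whatever method, and at what cost.

\paragraph{Contributions.}
We answer this question for division, and for division together with any single
rational power. Integers are mathematical integers without overflow. The
\emph{boundedness} problem asks whether a given unknown receives a bounded
interval in the least solution.
\begin{itemize}
\item For systems with $+,-,\cdot,/$, joins and intersections, the least
  solution is computable, as its finite bounds are at most doubly exponential
  (Sections~\ref{sec:large} and~\ref{sec:compute}).
\item Boundedness for these systems is \NEXP-complete, and so is checking a
  given bound (Section~\ref{sec:division}). Polynomial-time algorithms thus are
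  excluded without any complexity assumption. The reduction starts from the
  \NEXP-hardness of prequadratic constraints \cite{Preq26} and uses divisors
  which the program computes.
\item Adding $\floor{x^\alpha}$ for a fixed rational $\alpha>0$ changes none of
  this, unless $\alpha=1/k$ for an integer $k\geq2$. In that case, boundedness
  is undecidable, even without division (Section~\ref{sec:roots}). No
  terminating analyzer then can always return the least solution. This applies,
  e.g., to analyzers which treat the guard \texttt{y*y <= x} precisely.
\end{itemize}
Thus, $\floor{x^{1/3}}$ makes the analysis undecidable, while $\floor{x^{2/3}}$
does not. The reason is that a huge finite bound must be sustained by a cyclic
dependency in which the degrees of the nonlinear operators cancel exactly. A
prime factor of the numerator of $\alpha$ prevents such a cancellation. Roots
permit it, and we show how a cancelling cycle can search for the zeros of an
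arbitrary polynomial, although each of its operators is monotonic.

Section~\ref{sec:witness} derives consequences for witnesses of optimality.
Section~\ref{sec:extensions} treats shifts, as well as programs which mix
integers with exact reals.

\section{Systems of interval equations}\label{sec:systems}

As an example, consider the program
{\small\begin{lstlisting}
int i = 0;
while (*) i = 2*(i/2) + 1;
\end{lstlisting}}
\noindent
where \texttt{(*)} is a nondeterministic choice. The upper bound of \texttt{i}
at the loop head satisfies $x=0\vee(2\floor{x/2}+1)$, where $\vee$ denotes
maximum. The least solution is $1$. \textbf{Max+Val} first selects the argument
$0$. It then switches to the second argument, which improves $0$ to $1$, and
computes the \emph{greatest} solution of $x=2\floor{x/2}+1$. It therefore
returns $\infty$.

In general, an \emph{interval} is a convex subset of $\ZZ$, possibly empty or
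unbounded. Intervals form a complete lattice under inclusion, with join $\sqcup$
and meet $\sqcap$. An operation on integers, possibly partial, is extended to
intervals by returning the least interval that contains all defined results.
Division $/$ truncates towards zero and is undefined for the divisor $0$.

Let $\Omega$ be a fixed finite set of additional operators. Each of them is a
computable, monotonic and unbounded function $f:\NN\to\NN$, taken to be
undefined on negative numbers. Our main example is
$\pow_\alpha(u)=\floor{u^\alpha}$ for a rational $\alpha>0$.
An \emph{$\Omega$-system} $\Sigma$ has one equation $X=e_X$ for each of its $n$
unknowns, where $e_X$ is one of
\[
I,\qquad Y\sqcup Z,\qquad Y\sqcap Z,\qquad Y+Z,\qquad Y-Z,\qquad Y\cdot Z,\qquad
Y/Z,\qquad f(Y)
\]
for a constant interval $I$, unknowns $Y,Z$ and $f\in\Omega$. Constants are
written in binary, and $c\geq2$ bounds the absolute values of their finite
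endpoints. Nested expressions abbreviate auxiliary unknowns, and a number $a$
stands for $[a,a]$. A guard \texttt{y <= z}, e.g., is expressed by
$Y\sqcap(Z+(-\infty,0])$.

An assignment $\rho'$ of intervals to unknowns is a \emph{post-solution} if
$\sem{e_X}\,\rho'\subseteq\rho'(X)$ for all $X$. All right-hand sides are
Scott-continuous. Hence $\Sigma$ has a least solution, always denoted by $\rho$.
It is the union of the iterates of value iteration from the empty intervals, and
it is contained in every post-solution. We consider two decision problems.
\begin{description}
\item[Safety:] Given $\Sigma$, $X$ and an interval $I$, is $\rho(X)\subseteq I$?
\item[Boundedness:] Given $\Sigma$ and $X$, is $\rho(X)$ a finite set?
\end{description}
Safety is decidable for every $\Omega$: value iteration eventually detects a
violation, and otherwise an enumeration of all assignments eventually finds a
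post-solution proving the inclusion. This argument gives no time bound. It also
does not tell whether a growing bound should be sent to $\infty$, which is what
an algorithm for $\rho$ must find out.

\section{Large bounds}\label{sec:large}

In this section, we show that every large finite bound in $\rho$ is close to the
value of a nonlinear operator. Let $G(b)$ be the maximum of $b^2$ and all
$f(b)$, $f\in\Omega$, and let $B_0$ result from applying $G$ to $c$ exactly $n$
times.

\begin{lemma}\label{l:small}
Every non-empty interval $\rho(X)$ meets $[-B_0,B_0]$.
\end{lemma}

\begin{proof}
Order the unknowns $X$ with $\rho(X)\neq\emptyset$ by the round of value
iteration in which they become non-empty. Assume that $\rho(Y)$ meets $[-b,b]$,
$b\geq c$, for all $Y$ preceding $X$. It suffices to show that $\rho(X)$ meets
$[-G(b),G(b)]$.

This is clear for constants, and for joins, where at least one argument precedes
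$X$. In all other cases, all arguments precede $X$. For $Y\sqcap Z$, pick
$u\in\rho(Y)$ and $v\in\rho(Z)$ from $[-b,b]$, and any $w\in\rho(X)$. The
median of $u,v,w$ lies in $\rho(Y)\cap\rho(Z)\cap[-b,b]$. For the remaining
operators, we apply the operator to arguments from $[-b,b]$. These can be chosen
so that the result is defined. Indeed, a divisor interval contains some non-zero
number, hence by convexity one from $[-b,b]$. Likewise, the argument interval of
$f$ meets $[0,b]$.
\qed
\end{proof}

\noindent
Each $X$ with $\rho(X)\neq\emptyset$ has two \emph{bounds}
$h=\angl{X,\epsilon}$, $\epsilon\in\{1,-1\}$, with values
\[
\rho_h=\sup\{\epsilon w\mid w\in\rho(X)\}\;\geq\;-B_0 .
\]
Fix an integer $B\geq B_0$ and let $\Gamma=G(B)$. We call $h$ \emph{large} if
$B<\rho_h<\infty$, and write $H$ for the set of large bounds. For $z\in\ZZ^H$
with $B<z_h\leq\rho_h$ for all $h$, let $\rho[z]$ be obtained from $\rho$ by
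moving each large bound $h$ to $z_h$. The effect of this change can be described
by \emph{linear terms}
\begin{equation}
\floor{(a z_i+a'z_j+b)/d}\qquad
(0\leq a,a'\leq B,\quad 1\leq d\leq B,\quad |b|\leq\Gamma)
\label{eq:linear}
\end{equation}
with integer coefficients, and by \emph{nonlinear terms} $z_iz_j$ and $f(z_i)$,
where $i,j\in H$ and $f\in\Omega$. All terms $\tau$ are monotonic in $z$. We
write $\tau(\rho)$ for the value at $z=(\rho_h)_{h\in H}$.

\begin{lemma}\label{l:terms}
For every $h=\angl{X,\epsilon}\in H$, there is a finite set $T_h$ of terms such
that
\begin{enumerate}
\item $\tau(\rho)\leq\rho_h$ for all $\tau\in T_h$;
\item if $\tau(z)\leq z_h$ for all $\tau\in T_h$, then $\epsilon w\leq z_h$ for
  all $w\in\sem{e_X}\,\rho[z]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a bound $i$ of finite value, let $\hat z_i$ be the variable $z_i$ if $i$ is
large, and the constant $\rho_i\in[-B,B]$ otherwise. As $h$ is large, $e_X$ is
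not a constant.
\begin{itemize}
\item For $Y\sqcup Z$, take $z_i$ for each large $i$ among $\angl{Y,\epsilon}$
  and $\angl{Z,\epsilon}$. Neither bound is infinite, and a bound which is not
  large is less than $z_h$.
\item For $Y\sqcap Z$, one of these two bounds, say $i$, has the value $\rho_h$.
  Take $z_i$.
\item For $Y\pm Z$, the bounds $i=\angl{Y,\epsilon}$ and
  $j=\angl{Z,\pm\epsilon}$ are finite. Take $\hat z_i+\hat z_j$.
\item For $Y\cdot Z$ and $Y/Z$, only results $w$ with $\epsilon w>0$ matter.
  These stem from arguments of signs $\epsilon_1,\epsilon_2$ with
  $\epsilon_1\epsilon_2=\epsilon$. We take one term for each such pair of signs
  where $i=\angl{Y,\epsilon_1}$ and $j=\angl{Z,\epsilon_2}$ both have positive
  values. For the product, both values are finite since $\rho_h$ is, and the
  term is $\hat z_i\hat z_j$. For the quotient, let $d$ be the least positive
  number with $\epsilon_2d\in\rho(Z)$. By Lemma~\ref{l:small}, $d\leq B$. Again
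  $\rho_i$ is finite, and the term is $\floor{\hat z_i/d}$.
\item For $f(Y)$, we have $\epsilon=1$. Since $f$ is unbounded,
  $i=\angl{Y,1}$ is finite. Take $f(\hat z_i)$, which is nonlinear or a constant
  in $[0,\Gamma]$.
\end{itemize}
In each case, $\tau(\rho)$ equals $\epsilon w$ for some $w\in\rho(X)$, which
gives (1). Moreover, every value $\epsilon w>B$ produced from $\rho[z]$ is at
most one of the values $\tau(z)$, which gives (2).
\qed
\end{proof}

\noindent
Note that division only contributes \emph{linear} terms. Large quotients come
from divisors close to zero, and such divisors are small by Lemma~\ref{l:small}.

For the next lemma, we use the following standard fact
\cite[Theorem~17.1]{Sch86}. If an integer system $Ay\leq b$ with $r$ variables
has an integer solution, then it has one whose entries are at most $(r+1)\Delta$
in absolute value, where $\Delta$ is the largest absolute value of a
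subdeterminant of $[A\;b]$.

\begin{lemma}\label{l:compare}
Let $C=\Gamma^{8n}$. For every $h\in H$, either $\rho_h\leq C$, or there is a
nonlinear term $\tau$ with $\tau(\rho)/C\leq\rho_h\leq C\,\tau(\rho)$.
\end{lemma}

\begin{proof}
Draw an edge $i\to j$ if $z_j$ has a positive coefficient in a linear term from
$T_i$. Let $R\subseteq H$ be the set of bounds reachable from $h$, including
$h$. By \eqref{eq:linear} and Lemma~\ref{l:terms}(1), each edge satisfies
$\rho_j<B(\rho_i+1)+\Gamma\leq\Gamma^2\rho_i$. Let $\nu$ be the maximum of $1$
and the values $\tau(\rho)$ of all nonlinear terms $\tau\in T_i$, $i\in R$.
Since $|R|\leq2n$, we obtain $\nu\leq\Gamma^{4n}\rho_h$. It remains to show that
$\rho_h\leq C\nu$.

Consider the following constraints on integer variables $y_i$, $i\in R$:
\[
y_i\geq B+1,\qquad
y_i\geq\tau(y)\quad(\tau\in T_i\text{ linear}),\qquad
y_i\geq\tau(\rho)\quad(\tau\in T_i\text{ nonlinear}).
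\]
As $y_i\geq\floor{w/d}$ is equivalent to $dy_i+d-1\geq w$, this is a system of
linear inequalities. It is satisfied by $(\rho_i)_{i\in R}$. The absolute values
of the coefficients in a row sum to at most $3B\leq\Gamma^2$, and the right-hand
sides are at most $2\Gamma\nu$ in absolute value. Expansion along the column of
right-hand sides gives $\Delta\leq(2n+1)\cdot2\Gamma\nu\cdot\Gamma^{4n}$. Since
$\Gamma\geq4$, there is an integer solution $y$ with entries at most
$(2n+1)\Delta\leq C\nu$.

Let $z_i=\min(y_i,\rho_i)$ for $i\in R$, and $z_i=\rho_i$ for
$i\in H\setminus R$. For $i\in R$ and $\tau\in T_i$, monotonicity yields both
$\tau(z)\leq\rho_i$ and $\tau(z)\leq y_i$, hence $\tau(z)\leq z_i$. By
Lemma~\ref{l:terms}(2), the right-hand sides evaluated for $\rho[z]$ respect all
bounds from $R$. They also respect all other bounds and all empty intervals,
since these are unchanged and $\sem{e_X}\,\rho[z]\subseteq\rho(X)$. Thus,
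$\rho[z]$ is a post-solution and contains $\rho$. We conclude that
$\rho_h=z_h\leq y_h\leq C\nu$.
\qed
\end{proof}

\section{Computing least solutions}\label{sec:compute}

On a logarithmic scale, Lemma~\ref{l:compare} says that the large bounds
approximately solve a homogeneous linear system, whose coefficients are the
growth rates of the operators. We say that $f$ has \emph{degree} $\alpha$ if
there is a constant $\kappa\geq1$ with
$u^\alpha/\kappa\leq f(u)\leq\kappa u^\alpha$ for all $u\geq1$. Let us call
$\Omega$ \emph{unbalanced} if each of its operators has a positive rational
degree different from $1$, and there is a prime $p$ such that, in lowest terms,
\begin{itemize}
\item $p$ divides the denominator of no degree, and
\item $p$ divides the numerator of every degree less than $1$.
\end{itemize}
The empty set is unbalanced. So is $\{\pow_\alpha\}$ whenever the numerator of
$\alpha$ is at least $2$, as we may take any prime factor of that numerator.

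\begin{theorem}\label{t:bound}
For every unbalanced $\Omega$, there is a constant $\gamma$ such that all finite
bounds in the least solution of an $\Omega$-system have absolute value at most
$\Theta=c^{2^{\gamma n^2}}$.
\end{theorem}

\begin{proof}
All hidden constants depend on $\Omega$ only. We have $G(b)\leq b^{O(1)}$ for
$b\geq2$, hence $\log B_0\leq2^{O(n)}\log c$. We claim that for every
$B\geq B_0$ with $H\neq\emptyset$,
\begin{equation}
\mu:=\min\{\log\rho_h\mid h\in H\}\;\leq\;2^{O(n)}\log B .
\label{eq:step}
\end{equation}
Given the claim, we start with $B=B_0$ and repeatedly replace $B$ with the least
value of a large bound. After at most $2n$ rounds, no large bound is left, and
$\log B\leq2^{O(n^2)}\log c$. As no bound is less than $-B_0$, the theorem
follows.

If $\rho_h\leq C$ for some $h\in H$, then \eqref{eq:step} holds. Otherwise,
Lemma~\ref{l:compare} provides a nonlinear term for each $h\in H$. For the
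vector $v=(\log\rho_h)_{h\in H}$, this means that
\begin{equation}
\|v-Mv\|_\infty\leq\eta\qquad\text{where}\quad\eta=O(n\log B).
\label{eq:log}
\end{equation}
Here, $(Mv)_h=v_i+v_j$ if the term for $h$ is $z_iz_j$, and $(Mv)_h=\alpha v_i$
if it is $f(z_i)$ for $f$ of degree $\alpha$. Call $h$ \emph{expanding} if its
term is a product or has degree greater than $1$. Draw edges from each expanding
$h$ to the bounds occurring in its term.

First assume that this graph has a cycle. Let $\delta>0$ be the minimum of $1$
and all $\alpha-1$ for degrees $\alpha>1$. By \eqref{eq:log}, every edge
$h\to i$ satisfies $v_h\geq v_i+\delta\mu-\eta$. Summation over the cycle gives
$\delta\mu\leq\eta$, and \eqref{eq:step} follows.

Now assume that the graph is acyclic. Let $D$ be the least common denominator of
the degrees, so that $DM$ is an integer matrix and $p\nmid D$. Modulo $p$, the
rows of $DM$ for non-expanding bounds vanish. By acyclicity, $DM$ therefore is
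nilpotent modulo $p$, and
\[
\det(D\cdot\mathrm{Id}-DM)\equiv D^{|H|}\not\equiv0\pmod p .
\]
This determinant thus is a non-zero integer. The rows of
$D\cdot\mathrm{Id}-DM$ have $\ell_1$-norm $O(1)$, so its minors are $2^{O(n)}$
in absolute value. By Cramer's rule and \eqref{eq:log}, we obtain
$\|v\|_\infty\leq2^{O(n)}\eta$, which again implies \eqref{eq:step}.
\qed
\end{proof}

\noindent
Theorem~\ref{t:bound} provides a threshold beyond which extrapolation to
infinity loses nothing. We obtain:

\begin{corollary}\label{c:compute}
For unbalanced $\Omega$, least solutions of $\Omega$-systems are computable. If
the operators in $\Omega$ are computable in polynomial time, then safety and
boundedness are in \NEXP.
\end{corollary}

\begin{proof}
Run value iteration from the empty intervals, and after each round replace every
bound exceeding $\Theta$ with $\infty$. By Theorem~\ref{t:bound}, all iterates
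are contained in $\rho$. They are ascending, and each bound can increase only
finitely often. The iteration thus ends with a post-solution contained in
$\rho$, i.e., with $\rho$.

For the second statement, guess an assignment whose finite bounds are at most
$\Theta$ in absolute value. It has exponentially many bits. Then check that it
is a post-solution whose value for $X$ is contained in $I$, or is finite,
respectively.
\qed
\end{proof}

\section{A lower bound for division}\label{sec:division}

We now show that Corollary~\ref{c:compute} cannot be improved, even for
$\Omega=\emptyset$. We construct the equations for a loop
{\small\begin{lstlisting}
t = 1;
while (t <= W) t = F(t);
\end{lstlisting}}
\noindent
where $F(t)=t$ if the digits of $t$ are a zero of a given polynomial, and
$F(t)>t$ otherwise. The difficulty is that interval arithmetic evaluates
non-monotonic expressions imprecisely. We therefore never compute a function
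$g(t)$ itself, but only the two functions $Kt+g(t)$ and $Kt-g(t)$ for a large
constant $K$.

By a \emph{computed constant}, we mean a number $K$ for which an acyclic set of
equations defines the value $[K,K]$. The number $2^{2^\ell}$, e.g., requires
$\ell+1$ equations.

\begin{lemma}\label{l:search}
Let $P(a_0,\ldots,a_{m-1})$ be given by a straight-line program over $+,-,\cdot$
and non-negative computed constants, and let $L\geq2$ be a computed constant. In
polynomial time, we can add equations without operators from $\Omega$ such that,
for some unknown $E$, $\rho(E)$ is empty if $P$ has a zero in $[0,L-1]^m$, and
unbounded otherwise.
\end{lemma}

\begin{proof}
Let $W=L^m$. We build acyclic equations on top of an input unknown. A function
$g:[1,W]\to\ZZ$ is \emph{tracked} if some unknown evaluates to $[g(1),g(t)]$ for
every input $[1,t]$, $1\leq t\leq W$. The identity and all computed constants
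are tracked. If $g,h$ are tracked and $K\geq1$ is a computed constant, then
interval arithmetic also tracks
\[
g+h,\qquad gh\ \ (g,h\geq0),\qquad\floor{g/K}\ \ (g\geq0),\qquad
-(K-g)^2\ \ (g\leq K).
\]
For the last case, note that $[K-g(t),K-g(1)]$ consists of non-negative numbers.
Its product with itself thus is $[(K-g(t))^2,(K-g(1))^2]$.

We say that $g$ is \emph{carried with slope} $K\geq1$ if $K$ is a computed
constant and both $Kt+g$ and $Kt-g$ are non-negative and tracked. A computed
constant $b\geq0$ is carried with slope $b+1$. For a computed constant $D\geq1$,
the function $\floor{t/D}$ is carried with slope $1$, since
\[
t-\floor{t/D}=\floor{(D-1)(t+1)/D}.
\]
If $g,h$ are carried with slopes $K,K'$, then $g+h$ and $g-h$ are carried with
slope $K+K'$. For squares, let $x=Kt$ and $U=2KW$, so that
$0\leq x\pm g\leq U$. Then
\begin{align*}
4Ux+2g^2&=(x+g)^2+(x-g)^2-2(U-x)^2+2U^2,\\
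4Ux-2g^2&=2x^2-(U-(x+g))^2-(U-(x-g))^2+2U^2 .
\end{align*}
Both right-hand sides are sums of tracked functions. They are non-negative since
$g^2\leq x^2\leq Ux$. After division by $2$, we find that $g^2$ is carried with
slope $4K^2W$. Hence $4gh=(g+h)^2-(g-h)^2$ is carried with a slope divisible by
$4$, and division by $4$ shows that $gh$ is carried. Each of these steps adds a
constant number of equations, including those for the new slope.

Let $a_j(t)=\floor{t/L^j}-L\floor{t/L^{j+1}}$. As $t$ ranges over $[1,W]$, the
tuple $(a_0(t),\ldots,a_{m-1}(t))$ ranges over $[0,L-1]^m$. By the above,
$g=P(a_0,\ldots,a_{m-1})^2$ is carried with some slope $K$. Therefore,
\[
F(t)=\floor{(Kt+g(t)+K-1)/K}=t+\ceil{g(t)/K}
\]
is tracked. We complete the system by
\[
X=1\sqcup F\bigl(X\sqcap(1\sqcup W)\bigr),\qquad
E=\bigl(X\sqcap(W+[1,\infty))\bigr)+[0,\infty).
\]
If $g(t)=0$ for some $t\in[1,W]$, then $X\mapsto[1,t]$ extends to a
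post-solution in which $E$ is empty. Otherwise, $F(t)>t$ for all $t\in[1,W]$. By
induction, $\rho(X)$ then contains $[1,W+1]$, and $\rho(E)$ is unbounded.
\qed
\end{proof}

\noindent
A \emph{prequadratic system} is a conjunction of linear inequalities with integer
coefficients and of constraints $x\leq yz$, with variables ranging over $\NN$.
We use two known results. Satisfiability of such systems is \NEXP-hard
\cite{Preq26}. Moreover, a satisfiable system of size $N$ has a solution whose
entries have $2^{N^{O(1)}}$ bits, by the elimination procedure of Givan et
al.~\cite[Section~4.5]{GMWK02} (see also \cite[Section~1.1]{Preq26}).

\begin{theorem}\label{t:nexp}
For interval systems over $+,-,\cdot,/$, safety and boundedness are
\NEXP-complete.
\end{theorem}

\begin{proof}
Membership is Corollary~\ref{c:compute}. For hardness, turn all constraints of a
given prequadratic system into equations by means of slack variables. Let $P$ be
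the sum of the squared differences between the two sides of these equations. For
a suitable $\ell=N^{O(1)}$ and $L=2^{2^\ell}$, the system is satisfiable iff $P$
has a zero with entries in $[0,L-1]$. By Lemma~\ref{l:search}, this holds iff
$\rho(E)\subseteq\emptyset$, and also iff $\rho(E)$ is finite.
\qed
\end{proof}

\section{Dealing with roots}\label{sec:roots}

Fix an integer $k\geq2$ and let $\Omega=\{\pow_{1/k}\}$. The search in
Lemma~\ref{l:search} has a bounded range because the slopes depend on $W$. With
roots, we can use $t^N$ instead of $Kt$, and recover $t$ in the end. We also need
a base for the digits which grows with $t$, say $s=\ceil{t^{1/q}}$. The main
obstacle is to compute $t-s$ by monotonic operators. We shall achieve this only
for certain $t$. These, however, are numerous enough to encode all tuples, and
the system itself can test for them.

\paragraph{Positive expressions.}
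Consider expressions built up from $t$ and integer constants by $+$, $\cdot$ and
$\pow_{1/k}$. Such an expression $F$ is \emph{positive} if, for all $t$ from some
threshold on, all arguments of products and roots are non-negative. From its
threshold on, $F$ is monotonic. Consequently, if positive expressions are
non-negative for infinitely many $t\in\NN$, then their products and roots are
positive again. For every power $q$ of $k$, nested roots provide
$\floor{u^{1/q}}$, and thus also $\ceil{u^{1/q}}=\floor{(u-1)^{1/q}}+1$ for
$u\geq1$.

We translate $F$ into interval equations operator by operator, where each
argument of a product or root is first intersected with $[0,\infty)$. By
induction on $F$, we have:
\begin{itemize}
\item[$(*)$] If the input interval has maximum $t$, and $t$ is at least the
  threshold of $F$, then the resulting interval has maximum $F(t)$.
\end{itemize}
We shall twice use the following consequence of Taylor's theorem:
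\begin{equation}
1+\beta x-x^2\leq(1+x)^\beta\leq1+\beta x\qquad(0<\beta<1,\ |x|\leq\tfrac12).
\label{eq:taylor}
\end{equation}

\paragraph{Admissible numbers.}
Fix $m\geq1$ and a power $q$ of $k$ with $q\geq2m+6$. For $t\geq1$, let $\theta$
denote the real number $t^{1/q}$. We define positive expressions $s,u,A$ by
\[
s=\ceil{\theta},\qquad
u=\ceil{(t^{q-1})^{1/q}}=\ceil{t/\theta},\qquad
A=\floor{(t\,(u-1)^q)^{1/q}}=\floor{\theta(u-1)}.
\]
Call $t$ \emph{admissible} if $A(t)+s(t)\leq t$.

\begin{lemma}\label{l:admissible}
\begin{enumerate}
\item If $t$ is admissible, then $A(t)=t-s(t)$.
\item Let $\sigma$ be a positive multiple of $q$, and $r$ a multiple of
  $\sigma^2$ with $0\leq r<\sigma^{m+2}$. Then $t=\sigma^q-r$ is admissible,
  $s(t)=\sigma$, and $r^2<t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $t\geq1$, we have $\theta(u-1)\geq t-\theta\geq t-s$, hence
$A\geq t-s$. This proves (1).

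For (2), let $x=r/\sigma^q$. By the choice of $q$, both $\sigma x$ and
$\sigma^qx^2=r^2/\sigma^q$ are less than $\sigma^{-2}\leq\frac14$. In
particular, $r^2<\sigma^q/4\leq t$. From
$\sigma\geq\theta=\sigma(1-x)^{1/q}\geq\sigma-\sigma x$, we obtain $s=\sigma$
and $\theta>\sigma-\frac14$. Next, apply \eqref{eq:taylor} to
$t/\theta=\sigma^{q-1}(1-x)^{1-1/q}$. This yields
\[
w-\sigma^{q-1}x^2\leq t/\theta\leq w\qquad\text{for}\quad
w=\sigma^{q-1}-\frac{(q-1)\,r}{q\sigma}.
\]
As $q\sigma$ divides $r$, the number $w$ is an integer. Hence $u\leq w$, and
$\theta u\leq t+\sigma^qx^2<t+\frac14$. Therefore,
$\theta(u-1)<t-\sigma+\frac12$, i.e., $A\leq t-s$.
\qed
\end{proof}

\noindent
In particular, there are infinitely many admissible numbers. An integer-valued
function $g$ on them is \emph{carried at level} $N\geq1$ if there are positive
expressions which agree with $t^N+g$ and $t^N-g$, respectively, at all
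sufficiently large admissible $t$.

\begin{lemma}\label{l:ring}
Integer constants, $t$ and $s$ are carried at some level. If $g$ and $h$ are
carried, then so are $-g$, $g+h$, $gh$ and $\floor{g/t}$. A function carried at
level $N$ is carried at every higher level. In each case, the expressions and
the thresholds beyond which they are valid can be computed.
\end{lemma}

\begin{proof}
Constants and $t$ are carried at level $1$. So is $s$, by means of $t+s$ and $A$
(Lemma~\ref{l:admissible}(1)). Negation swaps the two expressions. Adding
$t^N(t-1)$ to both of them raises the level from $N$ to $N+1$.

Positive expressions are bounded from below beyond their thresholds. Thus, if
$g$ is carried at level $N$, then $|g|\leq t^N+b$ for a computable constant $b$.
By raising levels, we may therefore assume that any finitely many carried
functions $g$ have the same level $N\geq2$, and satisfy $g^2<t^N$ and
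$|g|\leq t^N/2$ for all large admissible $t$. All factors and radicands below
then are at least $1$ for these $t$, so the resulting expressions are positive.
For sums and products, we have
\begin{align*}
t^{N+1}+g+h&=(t^N+g)+(t^N+h)+t^N(t-2),\\
t^{2N+1}+gh&=(t^N+g)(t^N+h)+t^N(t^N-g)+t^N(t^N-h)+t^{2N}(t-3).
\end{align*}
The expressions for the opposite signs are obtained from $(-g)+(-h)$ and
$(-g)h$.

For division, assume that $kg$ is carried at a level $N$ as above, and let
\[
Q=(t^N+kg)\cdot t^{k(N-1)-N}.
\]
Then $Q^{1/k}=t^{N-1}(1+kg/t^N)^{1/k}$. By \eqref{eq:taylor} and $(kg)^2<t^N$,
\[
t^{N-1}+g/t-1/t\;<\;Q^{1/k}\;\leq\;t^{N-1}+g/t .
\]
Since $g$ is an integer, this implies $\ceil{Q^{1/k}}=t^{N-1}+\ceil{g/t}$.
Applying this construction to $g-t+1$ and to $-g$, with a common $N$, provides
expressions for $t^{N-1}+\floor{g/t}$ and $t^{N-1}-\floor{g/t}$.

All conditions on the size of $t$ are explicit, and admissibility is decidable.
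Hence the thresholds are computable.
\qed
\end{proof}

\begin{theorem}\label{t:roots}
For every integer $k\geq2$, boundedness is undecidable for
$\{\pow_{1/k}\}$-systems, even if they do not use division. In particular, their
least solutions are not computable.
\end{theorem}

\begin{proof}
It is undecidable whether a polynomial $P\in\ZZ[a_1,\ldots,a_m]$ has a zero in
$\ZZ^m$ \cite{Mat93}. By substituting a difference of two fresh variables for
each variable, we may assume that $P$ has a zero in $\NN^m$ whenever it has one
in $\ZZ^m$. Choose $q$ for this $m$ as above, and define the functions
\[
r=s^q-t,\qquad b_j=\floor{r\,s^{q-j}/t}\quad(2\leq j\leq m+2),\qquad
a_j=b_{j+1}-s\,b_{j+2}\quad(1\leq j\leq m).
\]
By Lemma~\ref{l:ring}, $g=P(a_1,\ldots,a_m)^2$ is carried at some level $N$
which is a power of $k$. Let $Q$ be the positive expression for $t^N+g$, and
\[
F_1=A+s,\qquad F_2=\ceil{Q^{1/N}}.
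\]
Compute $t_0\geq1$ beyond all thresholds, and consider the equation
\begin{equation}
X=t_0\sqcup\bigl((F_1(X)\sqcup F_2(X))\sqcap[t_0,\infty)\bigr).
\label{eq:roots}
\end{equation}
The minimum of $\rho(X)$ is $t_0$. By $(*)$, $\rho(X)$ is finite iff some
$t\geq t_0$ satisfies $F_1(t)\leq t$ and $F_2(t)\leq t$. The first inequality
says that $t$ is admissible. Given that, the second one says that $g(t)=0$. If
$\rho(X)$ is finite, $P$ therefore has a zero in $\ZZ^m$.

Conversely, let $(n_1,\ldots,n_m)\in\NN^m$ be a zero of $P$. Choose a multiple
$\sigma$ of $q$ which exceeds all $n_j$ and is so large that
\[
t=\sigma^q-\textstyle\sum_{j=1}^m n_j\sigma^{j+1}\;\geq\;t_0 .
\]
By Lemma~\ref{l:admissible}(2), $t$ is admissible, $s=\sigma$,
$r=\sum_jn_j\sigma^{j+1}$, and $r^2<t$. Since $\sigma^q=t+r$, we obtain
\[
b_j=\floor{(r+r^2/t)/\sigma^j}=\floor{r/\sigma^j}.
\]
Hence $a_j(t)=n_j$ for all $j$. Thus $g(t)=0$, and $\rho(X)$ is finite.
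\qed
\end{proof}

\noindent
The proof uses only the \emph{upper} bound returned by the root. It therefore
also applies if square roots arise from a guard \texttt{y*y <= x}, which bounds
an otherwise unconstrained \texttt{y} by the rounded root of the upper bound of
\texttt{x}. In summary, we obtain:

\begin{theorem}\label{t:dichotomy}
Let $\alpha>0$ be a fixed rational, and consider interval systems over
$+,-,\cdot,/$ and $\floor{x^\alpha}$.
\begin{enumerate}
\item If $1/\alpha\in\{2,3,4,\ldots\}$, then boundedness is undecidable.
\item Otherwise, least solutions are computable, and boundedness as well as
  safety are \NEXP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (1) is Theorem~\ref{t:roots}. In case (2), either $\alpha=1$ and the
operator is an intersection with $[0,\infty)$, or the numerator of $\alpha$ is
at least $2$ and $\{\pow_\alpha\}$ is unbalanced. Since $\pow_\alpha$ is
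computable in polynomial time, Corollary~\ref{c:compute} and
Theorem~\ref{t:nexp} apply.
\qed
\end{proof}

\section{Witnesses}\label{sec:witness}

For affine rational systems, Monniaux and Seidl \cite{MS26} certify that a
solution is least by listing the encountered policies and their values. For the
operators considered here, there are limits to such certificates, whatever their
format. A \emph{verifier} for a property is an algorithm which accepts an
instance together with some witness iff the instance has the property.

\begin{corollary}\label{c:witness}
\begin{enumerate}
\item For systems $\Sigma$ over $+,-,\cdot,/$, no verifier for unboundedness of
  $\rho(X)$ runs in time polynomial in the size of $\Sigma$.
\item For $\{\pow_{1/k}\}$-systems, $k\geq2$, there is no verifier at all for
  the property that a given solution is least.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{t:nexp}, a verifier as in (1) would give
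$\textsf{coNEXP}\subseteq\textsf{NP}\subseteq\textsf{EXP}$. Then
$\NEXP=\textsf{EXP}=\textsf{coNEXP}\subseteq\textsf{NP}$, contradicting the
nondeterministic time hierarchy theorem.

For (2), recall that $F_1(t)\geq t$ for all $t\geq1$. Hence
$X\mapsto[t_0,\infty)$, with the induced values for the auxiliary unknowns,
solves \eqref{eq:roots}. This solution is least iff $P$ has no integer zero. A
verifier would make the set of such $P$ recursively enumerable, and thus
decidable.
\qed
\end{proof}

\section{Extensions: Shifts and real arithmetic}\label{sec:extensions}

\subsection{Shifts}

Shifts by variable amounts multiply or divide by $\exp(u)=2^u$. This operator
has no degree, but the lemmas of Section~\ref{sec:large} apply to it. For the
lower bound, we use the bounded form of Matiyasevich's theorem
\cite{AM75,GD82}. For every predicate $R(\bar x)$ decidable in elementary time,
there are an integer polynomial $P$ and a number $j$ such that $R(\bar x)$ holds
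iff $P(\bar x,\bar a)=0$ for some natural numbers $\bar a$. Moreover, these can
be chosen below $\exp^j(\max\bar x)$, where $\exp^j$ is the $j$-fold iterate.

\begin{theorem}\label{t:shift}
Assume that, for some $\delta>0$, all $f\in\Omega$ satisfy
$f(u)\geq u^{1+\delta}$ for all large $u$. Then least solutions of
$\Omega$-systems are computable. For $\Omega=\{\exp\}$, neither safety nor
boundedness can be decided in elementary time.
\end{theorem}

\begin{proof}
We may assume that $\delta\leq1$ is rational. Let $B\geq B_0$ be so large that
the inequality holds for all $u>B$, and let $w$ be the least value of a large
bound. Every nonlinear term has value at least $w^{1+\delta}$. By
Lemma~\ref{l:compare}, $w\leq C^{1/\delta}$. Replacing $B$ with
$\ceil{C^{1/\delta}}$ for $2n$ rounds thus yields a computable threshold for all
finite bounds. We then proceed as in Corollary~\ref{c:compute}.

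For the second statement, let $R(e,y)$ say that Turing machine $e$ halts within
$y$ steps. By the time hierarchy theorem, $R(e,\exp^i(1))$ cannot be decided in
time elementary in the length of $e$ and the unary number $i$. Both
$y=\exp^i(1)$ and $L=\exp^{j+1}(e+y)$ are computed constants of polynomial size.
Lemma~\ref{l:search}, applied to $P(e,y,\bar a)$, therefore reduces this problem
to safety and to boundedness in polynomial time.
\qed
\end{proof}

\subsection{Real arithmetic with rounding}

Now let the unknowns range over closed intervals of reals. Division is exact,
and each operator returns the least closed interval containing all defined
results. By the Knaster--Tarski theorem, the least solution exists and is the
least post-solution. For the four basic operations, it is first-order definable
over the reals and can be computed by quantifier elimination, as in
\cite{Mon07}. These operations thus admit a precise analysis over the reals and,
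by Corollary~\ref{c:compute}, over the integers. This fails for programs which
use both.

\begin{theorem}\label{t:mixed}
For systems over closed real intervals with the operators $+,-,\cdot,/$ and
$\floor{\cdot}$, it is undecidable whether $\rho(X)$ is bounded.
\end{theorem}

\begin{proof}
Take \eqref{eq:roots} for $k=2$, with $\floor X$ as the input of $F_1$ and
$F_2$. Replace each root with argument $Z$ by $\floor{Y+\frac12}$, for a fresh
unknown $Y$ with
\[
Y=0\sqcup\frac{1}{1/(Y+1)+1/(Z+\frac14)}\,.
\]
Assume that $Z\subseteq[0,\infty)$ has the integer maximum $b$. Then $[0,y]$ is
a post-solution for $Y$ iff $y(y+1)\geq b+\frac14$, i.e., iff
$(y+\frac12)^2\geq b+\frac12$. For the least such $y$, the maximum of
$\floor{Y+\frac12}$ is $\floor{(b+\frac12)^{1/2}}=\floor{b^{1/2}}$. Hence $(*)$
continues to hold when the auxiliary unknowns take their least values for the
given input, as they do in $\rho$. If $\rho(X)=[t_0,t']$, the integer
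$t=\floor{t'}$ thus satisfies $F_1(t)\leq t$ and $F_2(t)\leq t$. Conversely,
every such integer $t\geq t_0$ yields a post-solution with $X\mapsto[t_0,t]$.
The claim follows as in Theorem~\ref{t:roots}.
\qed
\end{proof}

\section{Related Work}\label{sec:related}

Su and Wagner \cite{SW05} computed least solutions of linear interval
constraints where intersections are with constants only. Leroux and Sutre
\cite{LS07} added multiplication, and Gawlitza and Seidl \cite{GS07} handled
multiplication together with arbitrary intersections. Monniaux and Seidl
\cite{MS26} allow for all monotonic operators, but in general do not claim to
find the least solution. We are not aware of an earlier method for least
solutions with multiplication and division, or of an earlier undecidability
result for interval equations with such simple operators. For polyhedra instead
of intervals, the existence of suitable inductive invariants is undecidable for
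programs with a quadratic guard \cite{Mon19}.

Precise interval analysis was shown to be at least as hard as parity games
\cite{GS08}, for which polynomial-time algorithms have since been announced (see
\cite{Com26}). Bordeaux et al.~\cite{BKNV11} proved that fixpoints of integer
bound propagation over explicitly bounded domains are \textsf{NP}-hard to
compute, already for linear constraints, whose propagators divide by constants.

Several of our ingredients have precedents. Letting a monotonic function count
upwards until it meets a witness is the idea by which Etessami et
al.~\cite{EPRY20} show that least fixpoints are \textsf{NP}-hard to compute.
Their function is given by an arbitrary Boolean circuit, while ours must be
composed of monotonic operators. Representing $g$ by two monotonic functions is
an arithmetic relative of the pseudo-complements of Berkowitz \cite{Ber82}.
Raising the threshold $B$ in rounds, so that more and more products become
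linear, resembles the elimination procedure of Givan et al.~\cite{GMWK02}. Their
constraints $x\leq yz$, however, are satisfied once both factors grow along a
ray. Ours have the opposite direction, and Lemma~\ref{l:compare} instead exploits
that the solution is least. The \NEXP-hardness of prequadratic systems is due to
\cite{Preq26}; what Section~\ref{sec:division} adds is the reduction to interval
analysis.

\section{Conclusion}\label{sec:conclusion}

Over the integers, least interval invariants can be computed for all four
arithmetic operations, although the associated decision problems are
\NEXP-complete. Among the operators $\floor{x^\alpha}$ with rational $\alpha>0$,
added one at a time, precisely the proper roots destroy computability. For
these, every terminating analyzer, including \textbf{Max+Val}, must sometimes
report an infinite bound where the least solution has a finite one.

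Some cases remain open. Theorem~\ref{t:bound} covers many combinations of
several powers, but not, e.g., $\floor{x^{2/3}}$ together with
$\floor{x^{3/2}}$. Our \NEXP\ lower bound divides by computed constants, and so
does not settle the complexity for divisors which are literals. Finally, the
algorithm of Corollary~\ref{c:compute} is not meant for practice. It would be
interesting to use Lemma~\ref{l:compare} within \emph{max}-policy iteration, in
order to recognize early that a bound is infinite.

\end{document}
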